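# A BFGS trust-region method with linear convergence at singular solutions of analytic symmetric monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** A Jacobian-free trust-region method with the unmodified BFGS update is given for nonlinear equations whose Jacobian is symmetric and positive semidefinite. If the system is real analytic and has a solution, the iterates converge R-linearly to a solution from every starting point and every symmetric positive definite initial matrix. The Jacobian may have any rank at the limit, the solutions need not be isolated, and nothing is assumed about the generated matrices. Analyticity can be replaced by a bounded level set and a doubling inequality. Under the same hypotheses, the classical line-search BFGS method for convex minimization also converges R-linearly.

**Keywords** Trust region method · BFGS update · Singular Jacobian · Linear convergence · Nonlinear equations

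**Mathematics Subject Classification** 65H10 · 65K05 · 90C53

## 1 Introduction

This paper concerns the system

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

with a continuously differentiable map $g:\mathbb R^n\to\mathbb R^n$. A solution $x^*$ is nondegenerate if $\nabla g(x^*)$ is nonsingular. We ask how fast a BFGS method converges when this fails.

Building on Zhang and Wang [18], Yuan, Wei and Lu [17] compute a trial step from

$$\text{minimize } q_k(d)=\tfrac12\|g_k+B_kd\|^2\quad\text{subject to}\quad\|d\|\le c^p\|g_k\|, \tag{1.2}$$

where $g_k=g(x_k)$, $c\in(0,1)$, $p\ge0$ is an integer, and

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k. \tag{1.3}$$

Their main theorem states that $\|g_k\|\to0$ without nondegeneracy. It gives no rate, and it assumes that the generated matrices are bounded and satisfy $\|(\nabla g(x_k)-B_k)g_k\|=O(\|d\|)$ for the trial steps $d$. The passage from $B_kg_k\to0$ to $g_k\to0$ also relies on a bound for $B_k^{-1}$. Their quadratic convergence theorem has hypotheses that force $\nabla g(x^*)$ to be symmetric positive definite.

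Hypotheses on the matrices have been avoided in other work. Li and Fukushima [12] treat symmetric equations with uniformly nonsingular Jacobians, and Zhou and Li [19] prove global convergence of a BFGS method for monotone equations. For $g=\nabla f$ with $f$ convex, Powell [14] proved global convergence of line-search BFGS. The linear and superlinear rates in [3, 9, 14] require a positive definite Hessian. Without strong convexity, Ding, Jin, Yang and Zhou [6] bound the smallest gradient norm by $O(k^{-1/2})$, which is sharp among dimension-free bounds. The quasi-Newton method of Jiang and Mokhtari [8] also has only sublinear guarantees for merely monotone equations.

Faster rates at singular solutions are known in special cases. BFGS converges linearly on powers of $\|Ax-b\|$ when started from the exact Hessian [10]. Broyden's method converges locally linearly under regularity conditions on second derivatives [4, 13]. Newton-type methods converge superlinearly with accurate Jacobians and an error bound of exponent above $1/2$ [11, 16]. Outside the quasi-Newton family, the ellipsoid method reduces the residual linearly under much weaker conditions [1]. We know of no linear rate for BFGS on a general class of singular problems, even for convex polynomials.

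We prove such a rate. The model $q_k$, the radius and the update (1.3) are kept, but the step is measured through $B_k$:

$$\text{minimize } q_k(d)\quad\text{subject to}\quad\|B_kd\|\le\triangle_k=c^p\|g_k\|. \tag{1.4}$$

The acceptance test is also changed. Some change is necessary, since steps from (1.2) give only sublinear convergence for $g(x)=x^3$.

Suppose that $g$ is real analytic, has a zero, and has a symmetric positive semidefinite Jacobian everywhere. We show that the new method then reaches $\|g_k\|\le\epsilon$ with $O(\log(1/\epsilon))$ evaluations of $g$, however degenerate the solution is. Thus the assumptions of [17] on the iterates are replaced by assumptions on the problem, and convergence is strengthened to linear convergence. The two sets of hypotheses are not nested, since nonsymmetric and nonmonotone systems are not treated here. Our convergence factor depends on $n$, and we do not try to optimize it.

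Below, $\|\cdot\|$ is the Euclidean norm, $\|v\|_B^2=v^TBv$, and $\ln^+t=\max\{\ln t,0\}$. Section 2 states the method, Sect. 3 proves its convergence, and Sect. 4 gives examples.

## 2 The new method

From now on $\nabla g(x)$ is symmetric and positive semidefinite for all $x$. Hence $g=\nabla f$ for a convex function $f$, which the method never evaluates. For the solution $d_k^p$ of (1.4), put

$$Ared_k(d_k^p)=\tfrac12\big[g(x_k+\tfrac12d_k^p)+g(x_k+d_k^p)\big]^Td_k^p,\qquad Pred_k(d_k^p)=g_k^Td_k^p. \tag{2.1}$$

**Algorithm 1.**

- Initial: Choose $\rho\in(0,\frac14)$, $c\in(0,1)$, $x_0\in\mathbb R^n$ and a symmetric positive definite $B_0$. Put $k=p=0$.
- Step 1: Stop if $g_k=0$.
- Step 2: Compute $d_k^p$ from (1.4).
- Step 3: If $Ared_k(d_k^p)/Pred_k(d_k^p)<\rho$, increase $p$ by one and return to Step 2.
- Step 4: Put $x_{k+1}=x_k+d_k^p$ and compute $B_{k+1}$ from (1.3).
- Step 5: Increase $k$ by one, reset $p=0$ and return to Step 1.

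**Remark** (i) The loop formed by Steps 2 and 3 is the inner cycle. By the next lemma it amounts to backtracking along the quasi-Newton direction.

(ii) The update is never skipped, damped, scaled or restarted. Lemma 3.3 shows that it is well defined under our assumptions.

**Lemma 2.1** *If $B_k$ is positive definite, then $d_k^p=-c^pB_k^{-1}g_k$ and*

$$f(x_k+d_k^p)-f(x_k)\le Ared_k(d_k^p).$$

*Proof* Every feasible $d$ satisfies $\|g_k+B_kd\|\ge(1-c^p)\|g_k\|$, with equality exactly when $B_kd=-c^pg_k$. The function $t\mapsto g(x_k+td_k^p)^Td_k^p$ is nondecreasing, so its integral over $[0,1]$ is at most the right Riemann sum in (2.1). ∎

## 3 Convergence analysis

We suppose that $g_k\ne0$ for all $k$, since otherwise a solution has been found. Let $U$ be the linear span of the values of $g$, and let $X=B_0^{-1}U$.

**Assumption i** (A) $\nabla g(x)$ is symmetric and positive semidefinite for all $x$.

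(B) The set $\Omega=\{x\in x_0+X: f(x)\le f(x_0)\}$ is bounded.

(C) There is $M\ge1$ such that

$$(x-u)^T\nabla g(x)(x-u)\le M\,(g(x)-g(u))^T(x-u)\qquad\text{for all }x,u\in\Omega. \tag{3.1}$$

Given (B), the doubling inequality (3.1) clearly holds if $\nabla g$ is positive definite on $\Omega$. It also allows degeneracy of any finite order.

**Lemma 3.1** *If $g$ is real analytic, has a zero and satisfies (A), then (B) and (C) hold for all $x_0$ and $B_0$.*

*Proof* Let $g(x^*)=0$. If $\Omega$ is unbounded, it contains a ray with direction $0\ne v\in X$. All nonempty level sets of $f$ have the same recession cone [15, Theorem 8.7]. Thus $f(x^*+tv)=f(x^*)$ for $t\ge0$, and by analyticity for all $t$. Both $v$ and $-v$ are then recession directions, so $f$ is constant on all lines parallel to $v$. This gives $v\perp U$. But $B_0v\in U$ and $v^TB_0v>0$, a contradiction. Hence (B) holds.

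For $u\in\Omega$ and a unit vector $v\in X$, let $\psi(t)=v^T\nabla g(u+tv)v\ge0$. We need $t\psi(t)\le M\int_0^t\psi$, uniformly in $u$, $v$ and bounded $t>0$. The function $\psi$ is not identically zero. Otherwise $f$, being bounded below, would be constant on the line, contrary to (B). By analyticity and compactness there are $m$ and $c_0>0$ with $\max_{i<m}|\psi^{(i)}(0)|\ge c_0$ for all $u,v$.

On $[0,t]$, $\psi$ differs by a uniform $O(t^m)$ from its Taylor polynomial $T$ of degree $m-1$. By equivalence of norms on polynomials, both $\max_{[0,t]}|T|$ and $t^{-1}\int_0^t|T|$ are comparable to $\sum_{i<m}|\psi^{(i)}(0)|t^i$. This sum is at least $c_0t^{m-1}$ for $t\le1$. The inequality follows for $t$ up to some $t_0>0$. For $t\ge t_0$, the integral is bounded away from zero and $t\psi(t)$ is bounded. ∎

Assumption i is in force for the rest of this section. Put $K=4(M+1)$ and

$$D(x,u)=f(x)-f(u)-g(u)^T(x-u),\qquad \pi(x,u)=(g(x)-g(u))^T(x-u),$$

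$$\delta(x,u)=|f(x)-f(u)|+\pi(x,u).$$

Convexity gives $0\le D\le\pi$. The next lemma makes $\delta$ a quasi-distance. Estimates of this kind, and the Taylor argument above, are familiar from convex functions of finite type [2] and from the engulfing property of sections [7].

**Lemma 3.2** *Let $x,u,z\in\Omega$ and $t\in[0,1]$. Then:*

*(a) $\pi(u+t(x-u),u)\ge t^{M+1}\pi(x,u)$ and $\pi(x,u)\le(M+1)D(x,u)$.*

*(b) $|g(u)^T(u-x)|\le\delta(x,u)$. If $f(x)\le f(u)$, then $g(u)^T(u-x)\ge\delta(x,u)/K$.*

*(c) $\delta(x,z)\le K\max\{\delta(x,u),\delta(z,u)\}$.*

*Proof* Let $\phi(t)=(g(u+t(x-u))-g(u))^T(x-u)$. By (3.1), $t\phi'(t)\le M\phi(t)$, so $\phi(t)\ge t^M\phi(1)$. This inequality and its integral give (a). Part (b) follows from (a) and $g(u)^T(u-x)=f(u)-f(x)+D(x,u)$. For $w=(x+z)/2$,

$$\pi(x,z)=2\pi(x,w)+2\pi(z,w)\le2(M+1)\big[D(x,w)+D(z,w)\big].$$

The bracket equals $D(x,u)+D(z,u)-2D(w,u)$, and (c) follows. ∎

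Suppose that $x_k\in\Omega$, that $B_k$ is symmetric positive definite, and that $B_kX=U$. All three hold for $k=0$. Define

$$d_k=-B_k^{-1}g_k\in X,\qquad a_k=g_k^TB_k^{-1}g_k,$$

$$\beta_k=\max\{\alpha:f(x_k+\alpha d_k)\le f(x_k)\}>0,\qquad t_k=\beta_ka_k.$$

Let $\Sigma_k\subset\Omega$ be the segment from $x_k$ to $\hat x_k=x_k+\beta_kd_k$. We have $f(\hat x_k)=f(x_k)$ and $D(\hat x_k,x_k)=t_k$. On $\Sigma_k$ the values of $f$ lie in $[f(x_k)-t_k,f(x_k)]$. Hence

$$t_k\le\pi(\hat x_k,x_k)\le(M+1)t_k,\qquad \delta(u,u')\le Kt_k\quad(u,u'\in\Sigma_k). \tag{3.2}$$

**Lemma 3.3** *Algorithm 1 is well defined and its inner cycle is finite. With $\sigma=\rho c/K^2$, its steps $s_k=\alpha_kd_k$ satisfy*

$$f(x_k)-f(x_{k+1})\ge\sigma\min\{1,\beta_k\}\,a_k. \tag{3.3}$$

*Proof* Let $\phi_k(\alpha)=(g(x_k+\alpha d_k)-g_k)^Td_k$. We claim that

$$(\alpha/\beta_k)^Ma_k\le\phi_k(\alpha)\le\tfrac12K^2(\alpha/\beta_k)\,a_k\qquad(0\le\alpha\le\beta_k). \tag{3.4}$$

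By (3.2), $a_k\le\phi_k(\beta_k)\le(M+1)a_k$. Lemma 3.2(a) gives the lower bound, and monotonicity gives the upper bound for $\alpha\ge\beta_k/2$. Inequality (3.1) with $u=\hat x_k$ gives $(\beta_k-\alpha)\phi_k'(\alpha)\le M(M+1)a_k$. Integration settles the case $\alpha\le\beta_k/2$.

For $\alpha=c^p$, the ratio in Step 3 equals $1-[\phi_k(\alpha/2)+\phi_k(\alpha)]/(2a_k)$. It is at least $1/2$ once $\alpha\le\beta_k/K^2$. Thus $\alpha_k\ge\min\{1,c\beta_k/K^2\}$. Lemma 2.1 gives $f(x_k)-f(x_{k+1})\ge\rho\alpha_ka_k$, which proves (3.3).

By convexity, any step along $d_k$ satisfying (3.3) has

$$\sigma\min\{1,\beta_k\}\le\alpha_k\le\beta_k. \tag{3.5}$$

So $x_{k+1}\in\Sigma_k$ and $y_k^Ts_k=\alpha_k\phi_k(\alpha_k)>0$, and $B_{k+1}$ is positive definite. The range of $B_{k+1}-B_k$ lies in $U$, so $B_{k+1}X=U$. Induction completes the proof. ∎

The remaining lemmas use only (1.3) and (3.3), with some $\sigma\in(0,1]$. The letter $C$ denotes constants depending only on $n$, $M$ and $\sigma$, and $C_\eta$ may also depend on $\eta$.

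An *interval* is a finite set of consecutive indices. Put $\bar\beta=\sigma^{M-1}/e$ and $\omega_k=\ln^+(\beta_k/\bar\beta)$. For an interval $I$ with $|I|$ elements, define

$$\Sigma(I)=\bigcup_{k\in I}\Sigma_k,\qquad \delta(I)=\max_{u,u'\in\Sigma(I)}\delta(u,u'),\qquad \tau(I)=\max_{k\in I}t_k,$$

$$Y(I)=\sum_{k\in I}\frac{y_ky_k^T}{y_k^Ts_k},\qquad \omega(I)=\sum_{k\in I}\omega_k,\qquad R(I)=\ln^+\frac{\tau(I)}{\min_{k\in I}a_k}.$$

Empty sums are zero, and empty pieces of a partition are ignored.

A determinant argument will show that $\omega[0,N-1]$ grows at least linearly in $N$. Our aim is to bound $\omega(I)$ by a small multiple of $|I|$ plus a multiple of $1+R(I)$. This forces some $a_k$ to be exponentially small. The starting point is that $B_l$ cannot be large on a displacement that the method has already made.

**Lemma 3.4** *There is $\gamma\ge9$, depending only on $M$, such that $P(w)=(2w)^\gamma$ satisfies $P(1)\ge K^2$ and the following hold. Let $I=[j,l-1]$, $u,u'\in\Sigma(I)$ and $z=u-u'$.*

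*(a) If $u\in\Sigma_i$ with $i\in I$, then $\sum_{i<k<l}(g_k^T(x_k-u))^2/a_k\le4M|I|\delta(I)$.*

*(b) Each of $2\delta(I)$, $\sum_{k\in I}y_k^Ts_k$, $z^TY(I)z$ and $z^TB_lz$ is at most $P(|I|)\tau(I)$. Also $|g_k^Tz|\le2\delta(I)$ for $k\in I$.*

*(c) Whenever $k\le i$, some $v\in\Sigma_i$ satisfies $g_k^T(x_k-v)\ge t_i/K^2$.*

*Proof* For $x\in\Sigma(I)$, write $z=(u-x)-(u'-x)$. Then (3.1) gives $z^T\nabla g(x)z\le4M\delta(I)$. Since $y_k=\int_0^1\nabla g(x_k+ts_k)s_k\,dt$, the Cauchy–Schwarz inequality yields

$$\frac{(y_k^Tz)^2}{y_k^Ts_k}\le4M\delta(I)\qquad(k\in I). \tag{3.6}$$

The first two terms of (1.3) equal $B_k-g_kg_k^T/a_k$, and this matrix annihilates $d_k$. Therefore

$$\|x_{k+1}-u\|_{B_{k+1}}^2=\|x_k-u\|_{B_k}^2-\frac{(g_k^T(x_k-u))^2}{a_k}+\frac{(y_k^T(x_{k+1}-u))^2}{y_k^Ts_k}.$$

If $u\in\Sigma_i$, the first two terms on the right cancel for $k=i$. Summing over $i\le k<l$ and using (3.6), we get

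$$\|x_l-u\|_{B_l}^2+\sum_{i<k<l}\frac{(g_k^T(x_k-u))^2}{a_k}\le4M|I|\delta(I).$$

This proves (a). Together with (3.6) and $y_k^Ts_k\le\delta(I)$, it bounds the four quantities in (b) by $16M|I|\delta(I)$. Consecutive segments meet, so repeated halving of $I$, Lemma 3.2(c) and (3.2) give $\delta(I)\le K^{1+\lceil\log_2|I|\rceil}\tau(I)$. A large $\gamma$ now gives the first claim of (b). The second follows from Lemma 3.2(b).

Finally, by (3.2) and Lemma 3.2(c), one of $v=x_i$ and $v=\hat x_i$ has $\delta(v,x_k)\ge t_i/K$. Since $f(v)\le f(x_k)$, Lemma 3.2(b) gives (c). ∎

**Lemma 3.5** *Let $Z_{ij}=v_i^Tz_j$ with $v_i,z_j\in\mathbb R^n$ and $1\le i,j\le n+1$. There are no numbers $\kappa_i\ge(n+1)!$ such that, for every $i$,*

$$|Z_{jl}|\le\kappa_i,\quad Z_{jj}\ge\kappa_i^{-1}\quad(j,l\le i),\qquad |Z_{ij}|\le\kappa_i^{-2n-2}\quad(j<i).$$

*Proof* Suppose that such numbers exist, and expand $\det Z$ over permutations. If $i$ is the largest index moved by a permutation, its term contains some $Z_{ij}$ with $j<i$. Relative to the diagonal term, its modulus is at most $\kappa_i^{-2n-2}\kappa_i^{2i-1}\le1/(n+1)!$. Hence $\det Z\ne0$, although $Z$ has rank at most $n$. ∎

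Fix $\theta=1/(16n+20)$. We first obtain a bound that is polynomial in $R(I)$.

**Lemma 3.6** *There is $\nu\ge1$, depending only on $n,M,\sigma$, such that for all $\eta>0$ and all intervals $I$,*

$$\omega(I)\le\eta|I|+C_\eta(1+R(I))^\nu.$$

*Proof* Let $N(I,h)$ count the $k\in I$ with $\beta_k>\bar\beta$ and $a_k\ge e^{-h}\delta(I)$. The steps in $I$ decrease $f$ by at most $\delta(I)$ in total, so (3.3) gives

$$N(I,h)\le Ce^h. \tag{3.7}$$

Suppose that $\kappa=e^{\theta h}\ge\max\{K^2,(n+1)!\}$. Call $k\in I$ *exceptional* for a point $u\in\Sigma_i$, $i\in I$, if $k>i$ and $(g_k^T(x_k-u))^2>\kappa a_k\delta(I)$. By Lemma 3.4(a), each point has at most $4M|I|/\kappa$ exceptional indices.

Starting with $l_0=\min I-1$, make the following choices in $I$ for $i=1,2,\dots$, as long as possible.

- Let $k_i$ be the first index after $l_{i-1}$ that satisfies $a_{k_i}\le e^{-h/2}\delta(I)$ and is not exceptional for any of the points $x_{k_j},u_j$ with $j<i$.
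- Let $l_i\ge k_i$ be the first index for which some $u_i\in\Sigma_{l_i}$ satisfies $\delta(u_i,x_{k_i})\ge\delta(I)/\kappa$.

Put $Z_{ij}=g_{k_i}^T(x_{k_j}-u_j)/\delta(I)$. Lemma 3.2(b) gives $|Z_{ij}|\le2$ and $Z_{ii}\ge\kappa^{-2}$. For $j<i$, the choice of $k_i$ gives

$$|Z_{ij}|\le2\sqrt\kappa\,e^{-h/4}\le\kappa^{-4n-4}.$$

By Lemma 3.5 with $\kappa_i=\kappa^2$, at most $n$ pairs $(k_i,l_i)$ are completed.

Thus $I$ consists of at most $n$ indices $l_i$ and at most $2n+2$ intervals $I'$. These have the form $[l_{i-1}+1,k_i-1]$ or $[k_i,l_i-1]$, with the last one running to the end of $I$. In an interval of the first form, each index is exceptional for a chosen point or has $a_k>e^{-h/2}\delta(I)$. An interval of the second form has $\delta(I')\le K\delta(I)/\kappa\le e^{-\theta h/2}\delta(I)$. Consequently

$$N(I,h)\le n+8nM|I|e^{-\theta h}+\sum_{I'}N\big(I',(1-\theta/2)h\big).$$

Let $H$ satisfy $e^{\theta H}\ge\max\{K^2,(n+1)!\}$. Iterate this inequality until the second argument is at most $H$, and then use (3.7). At most $C(1+h)^C$ intervals arise, and those of each round are disjoint. Successive values of the second argument differ by at least $\theta H/2$, so the exponential terms are bounded by a geometric series. Hence, for all $h\ge0$,

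$$N(I,h)\le C(1+h)^Ce^H+C|I|e^{-\theta H}.$$

Write $R=R(I)$. For $h=R+\ln P(|I|)$, Lemma 3.4(b) shows that $N(I,h)$ counts every $k\in I$ with $\omega_k>0$. Also $\beta_k=t_k/a_k\le e^R$, so $\omega_k\le C(1+R)$. Taking $e^{\theta H}=C_\eta(1+R)$ with a large constant gives

$$\omega(I)\le\tfrac12\eta|I|+C_\eta(1+R+\ln|I|)^\nu,$$

with $\nu$ independent of $\eta$. The lemma follows because $(\ln w)^\nu=o(w)$. ∎

To reduce $\nu$ to one, we count the directions in which the matrix is controlled by recent secant pairs. For $I=[j,l]$, let $\operatorname{rk}I\in\{0,\dots,n\}$ be the largest $q$ for which some $q$-dimensional subspace $V$ satisfies

$$v^TB_lv\le P(|I|)^{5q}\,v^TY[j,l-1]\,v\qquad(v\in V).$$

By (1.3), $B_{l'}\preceq B_l+Y[l,l'-1]$ for $l'\ge l$. Hence $I\subset I'$ implies $\operatorname{rk}I\le\operatorname{rk}I'$.

**Lemma 3.7** *Let $j\le k<l$ and $P=P(l-j+1)$. Suppose that $\tau:=\tau[k,l-1]=\tau[j,l-1]$ and $\max\{a_k,a_l\}\le P^{-5n-4}\tau$. Then $\operatorname{rk}[j,l]>\operatorname{rk}[j,k]$.*

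*Proof* Let $q=\operatorname{rk}[j,k]$, let $V$ be a corresponding subspace, and put $\Theta=P^{5q}$. We use the seminorm $|v|=(v^TY[j,l-1]v)^{1/2}$. On $V$, both $v^TB_kv$ and $v^TB_lv$ are at most $\Theta|v|^2$.

Let $w=g_l-g_k=\sum_{i=k}^{l-1}y_i$. The inequality $|g_i^Tv|\le\sqrt{a_i}\,\|v\|_{B_i}$ gives the first of the following bounds. Cauchy–Schwarz and Lemma 3.4(b) give the second:

$$|w^Tv|\le2\sqrt\tau P^{-2}|v|\quad(v\in V),\qquad |w^Tx|\le\sqrt{P\tau}\,|x|\quad(x\in\mathbb R^n).$$

By Lemma 3.4(b) and (c), there is $z=u-x_k$, with $u\in\Sigma[k,l-1]$, such that

$$-g_k^Tz\ge\tau/P,\qquad |z|^2\le P\tau,\qquad z^TB_lz\le P\tau.$$

Then $|g_l^Tz|\le\tau P^{-4}$, so $w^Tz\ge\tau/(2P)$.

Take $x=v+\mu z$ with $v\in V$, and put $b=|\mu|\sqrt{P\tau}$. Since $|v|\le|x|+b$,

$$\frac{b\sqrt\tau}{2P^{3/2}}\le|w^Tx|+|w^Tv|\le\sqrt{P\tau}\,|x|+2\sqrt\tau P^{-2}(|x|+b).$$

As $P\ge2^9$, this gives $b\le8P^2|x|$. In particular $x=0$ forces $\mu=0$, so $z\notin V$. Moreover,

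$$\|x\|_{B_l}\le\sqrt\Theta\,(|x|+b)+b\le17P^2\sqrt\Theta\,|x|.$$

Thus $x^TB_lx\le P^{5(q+1)}|x|^2$ on a subspace of dimension $q+1$. ∎

**Lemma 3.8** *For all $\eta>0$ and all intervals $I$,*

$$\omega(I)\le\eta|I|+C_\eta(1+R(I)).$$

*Proof* We use induction on $\operatorname{rk}I$. Assume the assertion for all intervals of smaller rank; for rank zero this assumes nothing. Fix $\eta$, and write $R=R(I)$, $a_*=\min_Ia_k$ and $\chi=\gamma(5n+4)$. Let $H$ be a large integer, to be chosen independently of $I$. Until that choice, no constant depends on $H$. Let $\bar m$ be the least integer with $\bar m\ge H$ and $2^{\bar m-1}\ge|I|$.

*Step 1: division into blocks.* Let $k^*$ be the least index in $I$ such that

$$a_l>2^{-\chi\bar m}t_k\qquad\text{whenever }k^*\le k<l,\ l\in I. \tag{3.8}$$

The last index of $I$ has this property, so $k^*$ exists. Call $r\in I$ a *record* if either $r<k^*$ and $t_r=\tau[r,k^*-1]$, or $r\ge k^*$ and $t_r=\tau[k^*,r]$. In particular $k^*$ is a record, and so is $k^*-1$ if it lies in $I$.

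List the records as $r_1<r_2<\cdots$ and put $r_0=\min I-1$. They divide $I$ into blocks $V_b=[r_{b-1}+1,r_b]$ and a tail after the last record. Put $\lambda_1=t_{r_1}$ and $\lambda_b=\min\{t_{r_{b-1}},t_{r_b}\}$ for $b>1$. Then

$$\tau(V_b)=t_{r_b},\qquad t_k\le\lambda_b\quad(k\in V_b\setminus\{r_b\}).$$

The numbers $\xi_b=\ln^+(t_{r_b}/a_*)$ lie in $[0,R]$. They are nonincreasing while $r_b<k^*$ and nondecreasing afterwards, so their total variation is at most $3R$. By (3.8), the tail $I'$ has $R(I')\le\chi\bar m$.

Put $h_b=R(V_b)\le R$, and call $V_b$ *deep* if $h_b\ge H$.

*Step 2: the total depth.* We claim that, for large $H$,

$$\Lambda:=\sum_{V_b\text{ deep}}h_b\le C\big(R+H^{-\nu-1}|I|\big). \tag{3.9}$$

Let $S_b=H^{-\nu-1}r_b+\sum_{1\le i<b}|\xi_{i+1}-\xi_i|$. To each deep block attach the real segment $[S_b-\theta h_b,S_b]$. These segments lie in one of length $4R+H^{-\nu-1}|I|$. It suffices to show that no point belongs to $n+2$ of them.

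Suppose that those of $b_0<\dots<b_{n+1}$ have a common point, and put $T=t_{r_{b_0}}$. For $1\le i\le n+1$, let $k_i$ minimize $a_k$ on $V_{b_i}$. By Lemma 3.4(c), choose $u_i\in\Sigma_{r_{b_i}}$ so that $z_i=x_{k_i}-u_i$ has $g_{k_i}^Tz_i\ge t_{r_{b_i}}/K^2$. Put $Z_{ij}=g_{k_i}^Tz_j/T$.

Fix $i$, and write $h=h_{b_i}$ and $I_i=[r_{b_0}+1,r_{b_i}]$. The common point gives $S_{b_i}-S_{b_0}\le\theta h$. Deep blocks have $t_{r_b}>a_*$, so it follows that

$$|I_i|\le h^{\nu+2},\qquad \tau(I_i)\le e^{\theta h}T,\qquad t_{r_{b_j}}\ge e^{-\theta h}T\quad(j\le i).$$

For large $H$, the numbers $P(|I_i|)$, $K^2$ and $(n+1)!$ are all at most $e^{\theta h}$. With $\kappa_i=e^{2\theta h}$, Lemma 3.4 gives $|Z_{jl}|\le\kappa_i$ and $Z_{jj}\ge\kappa_i^{-1}$ for $j,l\le i$.

For $j<i$, Lemma 3.4(b) on $[r_{b_0}+1,k_i-1]$ gives $z_j^TB_{k_i}z_j\le\kappa_iT$. Also $a_{k_i}=e^{-h}t_{r_{b_i}}\le e^{-h}\kappa_iT$. Hence

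$$|Z_{ij}|\le\kappa_ie^{-h/2}\le\kappa_i^{-2n-2}.$$

This contradicts Lemma 3.5 and proves (3.9).

*Step 3: blocks that are not deep.* Merge these blocks into maximal consecutive runs with the same value of $\lfloor\xi_b\rfloor$. There are at most $\Lambda$ deep blocks, and hence at most $2R+2+\Lambda$ runs. Each run $I'$ has $R(I')\le H+1$, so Lemma 3.6 gives

$$\omega(I')\le\eta|I'|+C_\eta H^\nu. \tag{3.10}$$

*Step 4: deep blocks.* Call $k\in V_b\setminus\{r_b\}$ *$m$-low* if $a_k\le2^{-\chi m}\lambda_b$. For a deep block, let $m_b$ be the least integer $m\ge H$ for which one of the following holds:

1. $V_b$ has no $m$-low index.
2. Some $l\in I$ with $l>r_b$ satisfies $l-r_{b-1}\le2^{m-1}$ and $a_l\le2^{-\chi m}\tau[r_b,l-1]$.

We have $m_b\le\bar m$. Indeed, if $r_b\ge k^*$, then either $V_b=\{k^*\}$ or (3.8) applies with $k=r_{b-1}$. In both cases alternative 1 holds at $\bar m$. If $r_b<k^*$, minimality of $k^*$ gives $l\ge k^*$ with $a_l\le2^{-\chi\bar m}t_{k^*-1}$, so alternative 2 holds at $\bar m$.

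Large values of $m_b$ are rare. Let $H\le m<\bar m$, and let $b<b'<b''$ be deep blocks with $m_b,m_{b'},m_{b''}>m$. Then $V_{b'}$ contains an $m$-low index $l$, and

$$a_l\le2^{-\chi m}t_{r_{b'-1}}\le2^{-\chi m}\tau[r_b,l-1].$$

Since alternative 2 fails for $b$, we get $r_{b''-1}-r_{b-1}\ge l-r_{b-1}>2^{m-1}$. As $2^{m-1}<|I|$, at most $2^{3-m}|I|$ deep blocks have $m_b>m$. Therefore

$$\sum_{V_b\text{ deep}}m_b^\nu\le H^\nu\Lambda+|I|\sum_{m\ge H}(m+1)^\nu2^{3-m}. \tag{3.11}$$

Suppose that a deep block has an $m_b$-low index. Let $k$ be the last one, let $j=r_{b-1}+1$, and take $l$ from alternative 2. The maximum $\tau(V_b)$ is attained at $r_b\in[k,l-1]$, and $P(l-j+1)^{5n+4}\le2^{\chi m_b}$. So Lemma 3.7 applies, and

$$\operatorname{rk}[j,k]<\operatorname{rk}[j,l]\le\operatorname{rk}I.$$

In particular this case cannot occur if $\operatorname{rk}I=0$. The induction hypothesis applies to $[j,k]$, where $R[j,k]\le h_b$.

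The rest of $V_b\setminus\{r_b\}$, or all of it if there is no $m_b$-low index, is an interval $I'$ with $R(I')\le\chi m_b$. Apply Lemma 3.6 to it. Since $\omega_{r_b}\le h_b+C$, in either case

$$\omega(V_b)\le\eta|V_b|+C_\eta(h_b+m_b^\nu). \tag{3.12}$$

*Step 5: summation.* Add (3.10), (3.12) and the bound of Lemma 3.6 for the tail. By (3.9) and (3.11),

$$\omega(I)\le\eta|I|+C_\eta H^\nu(1+R)+C_\eta\bar m^\nu+C_\eta|I|\Big(\frac1H+\sum_{m\ge H}(m+1)^\nu2^{-m}\Big).$$

Fix $H$ so large that Step 2 applies and the last term is at most $\eta|I|$. Since $\bar m\le H+2+\log_2|I|$, the third term is at most $\eta|I|$ plus a constant. Thus $\omega(I)\le3\eta|I|+C_\eta(1+R)$. As $\eta$ was arbitrary and the rank is at most $n$, the induction is complete. ∎

**Theorem 3.1** *Let Assumption i hold; in particular, $g$ may be any real analytic map that has a zero and an everywhere symmetric positive semidefinite Jacobian. Then Algorithm 1 either stops at a solution, or there are a solution $x^*$ and constants $C_0>0$ and $\vartheta\in(0,1)$ such that*

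$$\|g_N\|+\|x_N-x^*\|\le C_0\,\vartheta^{E_N}\le C_0\,\vartheta^N\qquad(N\ge1),$$

*where $E_N$ is the number of evaluations of $g$ in the first $N$ iterations. The factor $\vartheta$ depends only on $n$, $M$, $\rho$ and $c$.*

*Proof* We use the trace and determinant of $B_k$, as in Powell [14]. Here $C'$ denotes constants that may also depend on $g$, $x_0$ and $B_0$.

Let $L=\max_\Omega\|\nabla g\|$. Then $\|y_k\|^2\le Ly_k^Ts_k$, so $\operatorname{tr}B_N\le\operatorname{tr}B_0+LN$. By (3.4) and (3.5),

$$\frac{\det B_{k+1}}{\det B_k}=\frac{y_k^Ts_k}{s_k^TB_ks_k}=\frac{\phi_k(\alpha_k)}{\alpha_ka_k}\ge\frac{\sigma^{M-1}}{\beta_k\max\{1,\beta_k\}^{M-1}}.$$

The logarithm of the right side is at least $1+\ln^+(\bar\beta/\beta_k)-M\omega_k$. Hence

$$Q_N:=N+\sum_{k<N}\ln^+\frac{\bar\beta}{\beta_k}\le M\,\omega[0,N-1]+n\ln(\operatorname{tr}B_0+LN)-\ln\det B_0.$$

By Lemma 3.8 with $\eta=1/(4M)$, the right side is at most $N/2+CR[0,N-1]+C'$. Since $N\le Q_N$ and the $t_k$ are bounded,

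$$\min_{k<N}a_k\le C'e^{-Q_N/C}.$$

For the minimizing index $k$, we obtain $\|g_k\|^2\le\|B_k\|a_k\le C'Ne^{-Q_N/C}$.

Let $x^*$ minimize $f$ on $\Omega$, and hence on $x_0+X$. Then $g(x^*)$ is orthogonal to $B_0^{-1}g(x^*)\in X$, so $g(x^*)=0$. By descent and convexity, after enlarging $C$,

$$f(x_N)-f(x^*)\le\|g_k\|\,\|x_k-x^*\|\le C'e^{-Q_N/C}.$$

Extend the segment from $x^*$ through $x_N$ to a point $\tilde x\in\Omega$ with $f(\tilde x)=f(x_0)$. Lemma 3.2(a) gives

$$(M+1)\big(f(x_N)-f(x^*)\big)\ge\Big(\frac{\|x_N-x^*\|}{\|\tilde x-x^*\|}\Big)^{M+1}\big(f(x_0)-f(x^*)\big).$$

Since $\Omega$ is bounded and $\|g_N\|\le L\|x_N-x^*\|$, we conclude that

$$\|g_N\|+\|x_N-x^*\|\le C'e^{-Q_N/C}. \tag{3.13}$$

Finally, an iteration with $\alpha_k=c^p$ uses $2(p+1)$ new evaluations. By (3.5), $E_N$ is at most $Q_N$ times a constant depending only on $M$, $\rho$ and $c$. ∎

Estimate (3.13) used the step rule only through (3.3). It therefore applies to the classical method as well.

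**Corollary 3.1** *Let $f:\mathbb R^n\to\mathbb R$ be convex and real analytic, and let it attain its minimum. More generally, let $g=\nabla f$ satisfy Assumption i. Run the BFGS method from any $x_0$ and any symmetric positive definite $B_0$, using exact line searches, Wolfe line searches, or Armijo backtracking from the unit step, with fixed parameters. Then the iterates reach a minimizer or converge R-linearly to one.*

*Proof* Let $0<c_1<c_2<1$ be the Armijo and curvature parameters. A Wolfe step has $\alpha_k\le\beta_k$ and $\phi_k(\alpha_k)\ge(1-c_2)a_k$, so (3.4) gives $\alpha_k\ge2(1-c_2)\beta_k/K^2$. By (3.4) again, the Armijo test holds for every $\alpha\le2(1-c_1)\beta_k/K^2$. In both cases $f$ decreases by at least $c_1\alpha_ka_k$, and (3.3) follows for a suitable $\sigma$. An exact search decreases $f$ at least as much. Now apply (3.13) with $Q_N\ge N$. ∎

At a nondegenerate limit, the standard arguments of [3, 5] give a faster rate.

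**Assumption ii** At the limit $x^*$ in Theorem 3.1, $G=\nabla g(x^*)$ is nonsingular, and $\nabla g$ is Lipschitz continuous near $x^*$.

**Theorem 3.2** *Under Assumptions i and ii, Algorithm 1 accepts $p=0$ for all large $k$, and $x_k\to x^*$ Q-superlinearly. If in addition $\|B_k-\nabla g(x_k)\|=O(\|x_k-x^*\|)$, as assumed in [17], the convergence is Q-quadratic.*

*Proof* Byrd and Nocedal [3, Theorem 3.2] prove the following for the update (1.3). Suppose that $B_0$ and $G$ are symmetric positive definite, $y_k^Ts_k>0$, and $\sum_k\|y_k-Gs_k\|/\|s_k\|<\infty$. Then $B_k$ and $B_k^{-1}$ are bounded, and $\|(B_k-G)s_k\|=o(\|s_k\|)$.

The series converges by Theorem 3.1 and Assumption ii. Hence $\|d_k\|$, $\|g_k\|$, $\sqrt{a_k}$ and $\|x_k-x^*\|$ are comparable. For $\alpha\in[0,1]$,

$$g(x_k+\alpha d_k)=(1-\alpha)g_k+\alpha(G-B_k)d_k+O(\|d_k\|^2).$$

Thus the ratio in Step 3 for $p=0$ tends to $1/4>\rho$, and the full step is eventually accepted. Taking $\alpha=1$ gives both rates. ∎

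## 4 Examples

The following examples are worked out analytically; no numerical experiments are reported.

**Example 1** Let $g(x)=x^3$ and $0<x_0\le1/2$. Steps that are feasible for (1.2) satisfy $|x_{k+1}|\ge|x_k|(1-x_k^2)$. If $x_k\to0$, then $x_{k+1}/x_k\to1$, so the method of [17] cannot converge linearly on this problem.

Algorithm 1 converges linearly by Theorem 3.1. If $B_0\ge3x_0^2$, induction gives $\frac23x_k\le x_{k+1}<x_k$, because

$$B_{k+1}=x_k^2+x_kx_{k+1}+x_{k+1}^2\ge3x_{k+1}^2.$$

Thus the linear rate in Theorem 3.1 cannot be replaced by a superlinear one.

**Example 2** Let

$$g(x)=\sum_{i=1}^m(w_i^Tx-b_i)^{2m_i-1}w_i,$$

with arbitrary $w_i\in\mathbb R^n$, $b_i\in\mathbb R$ and integers $m_i\ge1$. This is the gradient of a convex polynomial that attains its minimum, so Theorem 3.1 applies. If the equations $w_i^Tx=b_i$ are consistent, the Jacobian at a solution is $\sum_{i:\,m_i=1}w_iw_i^T$, which can have any rank. The solutions are not isolated when the $w_i$ do not span $\mathbb R^n$.

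**Example 3** Test functions 3 and 8 of [17] are analytic, have a zero, and have symmetric positive definite Jacobians. On them Algorithm 1 terminates or converges Q-superlinearly, from every starting point and every symmetric positive definite $B_0$.
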